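\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Kh}{\widehat K}
\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\up}{\f{up}}
\newcommand{\dn}{\f{dn}}
\newcommand{\val}{\f{val}}
\newcommand{\east}{\mathit{east}}
\newcommand{\west}{\mathit{west}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Up}{[{\uparrow}]}
\newcommand{\Dn}{[{\downarrow}]}

\begin{document}

\title{A dichotomy for the dynamics of conditional belief,\\ degrees of belief, and safe belief}
\author{Claude}
\date{Autonomous unpublished manuscript}
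\maketitle

\begin{abstract}
Andersen, Bolander, van Ditmarsch and Jensen interpret safe belief and degrees of belief modulo bisimilarity, so that both share their bisimulation with conditional belief. We determine what happens to such modalities when beliefs change. We work with two agents, finite epistemic classes, and action-priority update with postconditions. An attitude is an arbitrary property of an agent's plausibility order, evaluated in the bisimulation contraction. Every attitude falls under one of two cases. If it is definable from conditional belief, then its dynamic logic has reduction axioms and is decidable, and planning with propositional actions is decidable. If it is not, then its dynamic logic is $\Pi^1_1$-hard, has neither a recursive axiomatisation nor the finite model property, and planning with propositional actions is undecidable. Safe belief and all positive degrees of belief fall under the second case. For their logics much simpler actions suffice: validity is $\Pi^1_1$-complete for safe belief with public announcements, and for degrees of belief with public announcements and lexicographic upgrades.
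\end{abstract}

\section{Introduction}

Dynamic logics of belief revision are usually built in two stages. One first chooses static modalities for plausibility models, and then shows by reduction axioms that modalities for announcements and other actions can be eliminated \cite{vB07,BS08}. Completeness and decidability are inherited from the static logic. For planning \cite{ABJ15} one also wants to replace each state by its bisimulation contraction, and so the modalities should be invariant under a bisimulation that is as coarse as possible.

Andersen, Bolander, van Ditmarsch and Jensen \cite{ABDJ} found the bisimulation that matches conditional belief. It ranks each world by the most plausible world bisimilar to it in the same epistemic class. They interpret safe belief and degrees of belief on this normalised order, and prove that all three logics characterise the same bisimilarity, although their expressive powers differ. This interpretation is the only bisimulation invariant one that agrees with the usual clauses on contracted models. For safe belief it also has an independent justification: it describes the beliefs that survive conditioning on every true formula of conditional belief. The results of \cite{ABDJ} concern the static logics, but the stated motivation is iterated revision and decidable planning. We therefore ask which bisimulation invariant notions of belief can be used for those purposes.

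\begin{figure}[h]
\centering
\begin{tikzpicture}[w/.style={circle,draw,thick,minimum size=.7cm,inner sep=0pt},>=stealth]
\node[w,label=above:$p$] (1) at (0,0) {$w_1$};
\node[w] (2) at (2,0) {$w_2$};
\node[w,label=above:$p$] (3) at (4,0) {$w_3$};
\node[w,label=above:$q$] (4) at (6,0) {$u$};
\draw[->] (2) -- node[above] {$a$} (1);
\draw[->] (3) -- node[above] {$a$} (2);
\draw[->] (3) -- node[above] {$b$} (4);
\end{tikzpicture}
\caption{Arrows point towards more plausible worlds. Reflexive and transitive arrows are not drawn.}
\label{fig:intro}
\end{figure}

Figure~\ref{fig:intro} shows the difficulty. The worlds $w_1$ and $w_3$ differ in what $b$ considers possible. So $w_3$ keeps its place behind $w_2$, and at $w_3$ agent $a$ does not safely believe $p$. Now announce $\neg q$. Agent $a$ knew this already, and her three worlds and their order are untouched. But $w_3$ has become bisimilar to $w_1$, and her belief in $p$ has become safe. Thus a formula of small modal depth can report that an update has made two worlds bisimilar, and this may depend on worlds arbitrarily far away.

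We show that every modality beyond conditional belief can make such reports, and that they suffice to encode $\Sigma^1_1$-complete problems. By an \emph{attitude} we mean any isomorphism invariant property of a finite plausibility order with marked subsets and a marked point. No definability or computability is assumed. Attitudes are evaluated modulo bisimilarity. We have two agents, epistemic classes are finite as in \cite{ABDJ}, and actions are plausibility event models with postconditions as in \cite{ABJ15}. Theorem~\ref{thm:main} establishes the following dichotomy.
\begin{center}
\begin{tabular}{l|l|l}
& attitudes definable from & all other\\
& conditional belief & attitudes\\ \hline
dynamic modalities can be eliminated & yes & no\\
finite model property of the dynamic logic & yes & no\\
validity in the dynamic logic & decidable & $\Pi^1_1$-hard\\
the same, on finite models & decidable & undecidable\\
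planning with propositional actions & decidable & undecidable
\end{tabular}
\end{center}
The middle column rests on known techniques, and our contribution is the last column. It makes conditional belief the exact limit of axiomatisable dynamics among attitudes. Theorem~\ref{thm:pal} sharpens the lower bound for the two other logics of \cite{ABDJ}. Safe belief is $\Pi^1_1$-complete with public announcements alone, and degrees of belief with public announcements and lexicographic upgrades. These languages have no operators for common knowledge, iteration, or quantification over announcements.

\paragraph*{Overview of content}
Section~\ref{sec:models} recalls the models and gives a convenient description of bisimilarity. Section~\ref{sec:lang} defines attitudes, their logics, and a structural condition called stability. Section~\ref{sec:stable} treats stable attitudes. Section~\ref{sec:unstable} treats unstable ones and ends with the dichotomy. Section~\ref{sec:pal} deals with announcements. Section~\ref{sec:comparison} discusses earlier work and what remains open.

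\section{Plausibility models and bisimulation}\label{sec:models}

We fix a countably infinite set of atoms and two agents $a$ and $b$. The letter $c$ ranges over the agents.

\begin{definition}[Plausibility model]
A \emph{model} $M=(W,\geq,V)$ has a set of worlds $W$, a valuation $V$, and for each agent $c$ a partition of $W$ into finite \emph{$c$-classes}, each totally preordered by $\geq_c$. Smaller worlds are more plausible. We write $[w]_c$ for the class of $w$, and $w\sim_c v$ for $v\in[w]_c$.
\end{definition}

A \emph{layer} of a total preorder is a maximal set of equiplausible elements, and a class with one layer is \emph{flat}. A \emph{component} is a connected component of ${\sim_a}\cup{\sim_b}$. The language $L^C$ has atoms, Boolean connectives, knowledge $K_c\phi$ and conditional belief $B^\psi_c\phi$. At $w$, the formula $K_c\phi$ says that $\phi$ holds throughout $[w]_c$, and $B^\psi_c\phi$ says that $\phi$ holds at the most plausible $\psi$-worlds of $[w]_c$. The duals are $\Kh_c$ and $\widehat B^\psi_c$, and $\oplus$ is exclusive disjunction.

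Write $w\approx v$ if $w$ and $v$ satisfy the same formulas of $L^C$. By \cite[Proposition~1 and Theorem~1]{ABDJ}, $\approx$ is the largest autobisimulation of $M$ in the sense of that paper. We call it \emph{bisimilarity}, and its equivalence classes \emph{types}.

\begin{definition}[Profile, congruence]
Let $Z$ be an equivalence relation on $W$. The \emph{$Z$-profile} of a $c$-class $X$ is the set of $Z$-classes that meet $X$, ordered by comparing their most plausible members in $X$. We call $Z$ a \emph{congruence} if $wZv$ implies that $V(w)=V(v)$ and that $[w]_c$ and $[v]_c$ have the same $Z$-profile, for both agents $c$.
\end{definition}

\begin{lemma}\label{lem:cong}
Bisimilarity is the largest congruence.
\end{lemma}
\begin{proof}
If the truth sets of $\phi$ and $\psi$ are unions of $Z$-classes, then the $Z$-profile of $[w]_c$ determines whether $K_c\phi$ and $B^\psi_c\phi$ hold at $w$. By induction on formulas, every congruence is contained in $\approx$.

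Conversely, let $w\approx v$. Finitely many types meet $[w]_c\cup[v]_c$. For each such type $t$ choose $\chi_t\in L^C$ true on $t$ and false on the others. Then $\Kh_c\chi_t$ says that $t$ occurs in the profile. For occurring types $t$ and $t'$, the formula $\widehat B_c^{\chi_t\vee\chi_{t'}}\chi_{t'}$ says that $t\geq t'$. So the two profiles coincide.
\end{proof}

In particular $\approx$ is an \emph{epistemic bisimulation}, that is, an ordinary bisimulation for $V$, $\sim_a$ and $\sim_b$. To prove worlds bisimilar we mostly use the following device. A \emph{mirror} is an involution $j$ of $W$ that preserves the valuation and maps every $c$-class either onto itself, or order-isomorphically onto another $c$-class. In the first case it need not preserve the order.

\begin{lemma}\label{lem:mirror}
If $j$ is a mirror, then $w\approx j(w)$ for all $w$.
\end{lemma}
\begin{proof}
Let the $Z$-classes be the orbits of $j$. The classes $[w]_c$ and $[j(w)]_c$ are equal, or isomorphic by a map that preserves orbits. In both cases they have the same $Z$-profile, so $Z$ is a congruence.
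\end{proof}

\section{Logical language and semantics}\label{sec:lang}

\begin{definition}[Attitude, stability]
An $n$-ary \emph{scene} is a structure $(S,\geq,P_1,\dots,P_n,s_*)$, where $\geq$ is a total preorder on the finite set $S$, each $P_i\subseteq S$, and $s_*\in S$. An $n$-ary \emph{attitude} $O$ is a class of $n$-ary scenes closed under isomorphism.

Two distinct elements are \emph{alike} if they lie in the same sets $P_i$. To \emph{merge} them is to replace them by a single element, which lies in those sets, takes the position of the more plausible of the two, and is the marked point if either of them was. We call $O$ \emph{stable} if merging two alike elements never affects membership in $O$.
\end{definition}

\begin{example}\label{ex:att}
Knowledge and conditional belief are stable. \emph{Safe belief} $\Box$ requires $s\in P_1$ for all $s\leq s_*$. It is unstable: take $y<s<z$ with $P_1=\{y,z\}$ and $s_*=z$. \emph{Belief of degree $n$}, written $B^n$, requires the first $n+1$ layers to lie in $P_1$. It is unstable for $n\geq1$: take a chain of $n+1$ elements of $P_1$, followed by one element outside $P_1$. Further unstable attitudes are strong belief ($P_1$ is non-empty and wholly precedes its complement), `$P_1$ has at least two elements', and `$P_1$ contains most elements'.
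\end{example}

\begin{definition}[Action-priority update \cite{BS08,ABJ15}]
An \emph{event model} $E$ is a finite set of events, partitioned and ordered for each agent like a model. Each event $e$ has a precondition $\pre(e)$ and postconditions $\post(e)(p)$, with $\post(e)(p)=p$ for all but finitely many atoms $p$. The worlds of $M\otimes E$ are the pairs $(w,e)$ with $M,w\models\pre(e)$. The atom $p$ holds at $(w,e)$ iff $M,w\models\post(e)(p)$. Two pairs are in the same $c$-class iff both coordinates are. They are compared by their events, and by their worlds if the events are equiplausible.
\end{definition}

\begin{definition}[Languages and satisfaction]
The static language $L^O$ extends $L^C$ with formulas $O_c(\phi_1,\dots,\phi_n)$. The dynamic language $L^{O\otimes}$ also has formulas $\dia{E,e}\phi$, where the pre- and postconditions of $E$ are previously constructed formulas. The new clauses are as follows.
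\begin{itemize}
\item $M,w\models O_c(\phi_1,\dots,\phi_n)$ iff $O$ contains the $\approx$-profile of $[w]_c$, where $P_i$ consists of the types whose worlds satisfy $\phi_i$ and the marked point is the type of $w$.
\item $M,w\models\dia{E,e}\phi$ iff $M,w\models\pre(e)$ and $M\otimes E,(w,e)\models\phi$.
\end{itemize}
\end{definition}

The order of the $\approx$-profile is the normal plausibility relation of \cite{ABDJ}. So $\Box_c$ and $B^n_c$ have exactly the semantics given there.

\begin{lemma}
Bisimilar worlds satisfy the same formulas of $L^{O\otimes}$, and truth at a world depends only on its component.
\end{lemma}
\begin{proof}
We use induction on formulas, for all models at once. Lemma~\ref{lem:cong} handles the static modalities. For $\dia{E,e}\phi$, relate $(v,e')$ to $(v',e')$ whenever $v\approx v'$. By the induction hypothesis the equivalence classes are the sets $t\times\{e'\}$ where $t$ is a type satisfying $\pre(e')$, and the valuation is constant on them. The profile of $[(v,e')]_c$ is obtained from that of $[v]_c$ by the action-priority rule. So the relation is a congruence, and the induction hypothesis for $\phi$ applies. The second claim follows in the same induction, since bisimilarity within a component depends only on that component, and a component of $M\otimes E$ lies over a component of $M$.
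\end{proof}

The \emph{public announcement} $!\phi$ has one event, with precondition $\phi$, and produces the restriction $M|\phi$. The \emph{lexicographic upgrade} ${\Uparrow}\phi$ has two events, with preconditions $\phi$ and $\neg\phi$, which form one class for each agent with the first more plausible. We write $\dia{{\Uparrow}\phi}\psi$ for the disjunction over the two events. Neither action changes atoms.

An instance of \emph{propositional plan existence for $O$} consists of a finite pointed model $(M,w)$ with finitely many true atoms, finitely many pointed event models with Boolean pre- and postconditions, and a goal $\phi\in L^O$. It asks whether $M,w\models\dia{E_1,e_1}\cdots\dia{E_k,e_k}\phi$ for some finite sequence of these actions.

\begin{proposition}\label{prop:static}
A satisfiable formula without dynamic modalities has a finite model, whichever attitudes it uses.
\end{proposition}
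\begin{proof}
Let $M,w\models\phi$, where $\phi$ has modal depth $d$. The $\approx$-profiles of two $c$-classes are equal or disjoint, so they are the classes of a model on the set of types. Restrict this model to the finitely many types within distance $d$ of the type of $w$. Keep the valuation of the atoms of $\phi$, and give each world a private atom not in $\phi$. No two worlds are now bisimilar, so each class is its own profile. By induction, a subformula of depth at most $k$ holds at a type within distance $d-k$ iff it holds at the members of that type in $M$.
\end{proof}

\begin{proposition}\label{prop:upper}
If membership in $O$ is decidable, then satisfiability for $L^{O\otimes}$ is in $\Sigma^1_1$. The same holds with all the attitudes $B^n$ in one language.
\end{proposition}
\begin{proof}
Components are countable, so we may take $W\subseteq\Nat$. As classes are finite, satisfaction for $L^C$ is computable from the Turing jump of $M$. Hence $\approx$ is arithmetical in $M$. By recursion on $\phi$ we can now compute an arithmetical definition of its truth set in $M$, and of the products that its evaluation needs. Satisfiability adds one existential quantifier over $M$.
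\end{proof}

\section{Decidability for stable attitudes}\label{sec:stable}

We use the result of Baltag and Smets \cite{BS08} that $L^C$ is decidable and has the finite model property. Their models may have infinite well-preordered classes, but by the finite model property the satisfiable formulas are the same as ours. The reduction law below is a form of theirs.

\begin{proposition}\label{prop:stable}
If $O$ is stable, then there is a computable translation of $L^{O\otimes}$ into equivalent formulas of $L^C$, and propositional plan existence for $O$ is decidable.
\end{proposition}
\begin{proof}
Take the scene that evaluates $O_c(\phi_1,\dots,\phi_n)$ and merge for as long as possible. What remains has one element for each conjunction $\chi=\bigwedge_i\pm\phi_i$ satisfied in $[w]_c$. These elements are ordered by their most plausible worlds, and the one true at $w$ is marked. There are finitely many such scenes. Each is described by a Boolean combination of formulas $\chi$, $\Kh_c\chi$ and $\widehat B_c^{\chi\vee\chi'}\chi'$. By stability, $O_c(\phi_1,\dots,\phi_n)$ is equivalent to the disjunction of the descriptions of those in $O$.

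Dynamic modalities are removed from the inside out. The formula $\dia{E,e}p$ is equivalent to $\pre(e)\wedge\post(e)(p)$, the formula $\dia{E,e}\neg\phi$ is equivalent to $\pre(e)\wedge\neg\dia{E,e}\phi$, and $\dia{E,e}$ distributes over conjunction. Knowledge $K_c\phi$ is equivalent to $B_c^{\neg\phi}\bot$. Finally, put $\psi_x=\dia{E,x}\psi$ and $\phi_x=\dia{E,x}\phi$ for events $x$, and let $\Lambda$ range over the layers of $[e]_c$. Then $\dia{E,e}B^\psi_c\phi$ is equivalent to
\[
\pre(e)\wedge\bigwedge_\Lambda\Big(\bigwedge_{x<_c\Lambda}K_c\neg\psi_x\;\to\;B_c^{\bigvee_{x\in\Lambda}\psi_x}\bigwedge_{x\in\Lambda}(\psi_x\to\phi_x)\Big).
\]
Indeed, the most plausible $\psi$-pairs come from the first layer of events that yields any, and from the most plausible worlds that yield one with that layer.

For actions with Boolean conditions these laws do not increase modal depth. So the formulas $\dia{E_1,e_1}\cdots\dia{E_k,e_k}\phi$ of a planning instance translate into $L^C$-formulas of bounded depth over finitely many atoms. There are finitely many of those up to equivalence. Starting with the goal, we prefix actions and translate until no inequivalent formula appears, using the decidability of $L^C$. Then we check whether one of the formulas found holds at $(M,w)$.
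\end{proof}

\section{Undecidability for unstable attitudes}\label{sec:unstable}

An unstable attitude can notice that two worlds have become bisimilar. In an arbitrary model this gives only weak information: we learn that something happens somewhere in the component, but not where. We begin with a tiling problem for which this is enough.

\subsection{Tile systems}\label{sec:tiles}

The following is a deterministic variant of Harel's recurring dominoes \cite{Harel}.

\begin{definition}[Tile system]
A \emph{tile system} has finite sets $T$ of tiles and $H$ of edge labels, maps $\west,\east:T\to H$, a relation $U\subseteq T\times T$, and a set of \emph{left} tiles. Some left tiles are designated \emph{initial}, and some \emph{signalling}. A \emph{row} is a sequence $r\in T^\Nat$ such that $r_0$ is left and $\east(r_i)=\west(r_{i+1})$ for all $i$. We require:
\begin{itemize}
\item[(T1)] If $t\,U\,t'$, then $t$ is left iff $t'$ is. In a row only the first tile is left.
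\item[(T2)] For each row $r$ there is exactly one row $r^+$ with $r_i\,U\,r^+_i$ for all $i$.
\item[(T3)] Some non-left tile $\flat$ satisfies $\flat\,U\,\flat$ and $\west(\flat)=\east(\flat)=\west(t)$ for all left $t$.
\end{itemize}
A row $r$ is \emph{recurrent} if infinitely many of $r,r^+,r^{++},\dots$ begin with a signalling tile. A \emph{solution} is a recurrent row that begins with an initial tile.
\end{definition}

\begin{lemma}\label{lem:tiles}
It is $\Sigma^1_1$-hard to decide whether a tile system has a solution. Some tile system has a solution but no ultimately periodic one.
\end{lemma}
\begin{proof}
By Kleene's normal form, every $\Sigma^1_1$ set can be written
$\{e\mid\exists A\in2^\Nat\,\forall n\,\exists m\,R(e,n,A{\restriction}m)\}$ with $R$ decidable. Given $e$, build a deterministic Turing machine with a one-way infinite tape that holds $A$ on a read-only track. For $n=0,1,\dots$ it searches for a suitable $m$, and after each success it visits the first cell in a special state. Let $\Gamma$ be the set of cell contents, including the state when the head is present. Let $\delta(x,x',x'')$ be the next content of a cell holding $x'$ between $x$ and $x''$, where $x={\vdash}$ at the left end. On triples with several heads $\delta$ is arbitrary.

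Apart from $\flat$, the tiles are all tuples $(x,x',x'',1)$, and those tuples $(x,x',x'',0)$ whose triple occurs in an initial configuration. The tile $(x,x',x'',j)$ has east label $(x',x'',j)$. If $x={\vdash}$, it is left and has west label $*$. Otherwise its west label is $(x,x',j)$. It is $U$-related to the tuples with second entry $\delta(x,x',x'')$ and last entry $1$ that agree with it on being left. The tile $\flat$ has both labels $*$ and is $U$-related only to itself. A left tile is initial if $j=0$, and signalling if $x'$ contains the special state.

Rows correspond to elements of $\Gamma^\Nat$ with a bit $j$, and $r\mapsto r^+$ applies $\delta$. So (T1)--(T3) hold, and the solutions are the initial configurations for those $A$ that satisfy $\forall n\exists m\,R$. For the second claim let $R$ say that $A{\restriction}m$ refutes the $n$th pair of a preperiod and a positive period.
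\end{proof}

We now represent tilings in models. In each construction $Q$ is a finite set containing all atoms that we use, among them the elements of $T$ and $H$. Differently named atoms are distinct. A world has \emph{colour} $q\in Q$ if $q$ is the only atom of $Q$ true there. In the formulas below, $q$ abbreviates the statement that the colour is $q$. In the models that we construct, all atoms outside $Q$ are false.

A \emph{node} is a $b$-class. It \emph{carries} $q$ if it satisfies $\hat q:=\Kh_bq$. We write $X\uparrow Y$, and also $Y\downarrow X$, if a world of colour $\up$ in $X$ is $a$-related to a world of colour $\dn$ in $Y$. A \emph{walk} is a finite sequence of nodes joined by steps, each with a specified direction $\uparrow$ or $\downarrow$. Define
\begin{align*}
\Up\phi&:=K_b(\up\to K_a(\dn\to\phi)), \qquad \Dn\phi:=K_b(\dn\to K_a(\up\to\phi)),\\
\f{tile}&:=\neg\Up\bot\wedge\bigvee_{t\in T}\Big(\hat t\wedge\bigwedge_{t'\neq t}\neg\hat{t'}\wedge\Up\bigvee_{t\,U\,t'}\hat{t'}\Big),\\
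\f{init}&:=\bigvee\{\hat t\mid t\text{ initial}\},\qquad
\f{wait}:=\bigvee\{\hat t\mid t\text{ left and not signalling}\},\\
\f{due}&:=\neg\Up\neg\bigvee\{\hat t\mid t\text{ signalling}\},\\
\omega&:=(\up\vee\dn)\wedge\f{wait}\wedge\Kh_a(\up\wedge\f{wait})\wedge\Kh_a(\dn\wedge\f{wait}).
\end{align*}
All of these except $\omega$ are constant on nodes, and we speak of \emph{waiting} and \emph{due} nodes. Call a formula $\eta$ a \emph{probe} if, in every model, $M,w\models\eta$ implies that $M,w\models\omega$ and that the component of $w$ in $M|\omega$ meets a due node of $M$. Put
\[
\gamma_\eta:=\f{tile}\wedge\big((\f{wait}\wedge\neg\f{due})\to\Kh_b\eta\big).
\]
Finally, a node $X$ \emph{feeds} a node $X'$ if for every walk from $X$ there is a walk from $X'$ with the same directions such that, at every position including the first, the east label of the tile on the former walk is the west label of the tile on the latter.

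\begin{lemma}\label{lem:sound}
Let $\eta$ be a probe, and let $\mathcal X$ be a set of nodes that satisfy $\gamma_\eta$, closed under $\uparrow$ and $\downarrow$. Suppose that $X_0,X_1,\ldots\in\mathcal X$, that each $X_i$ feeds $X_{i+1}$, and that $X_0$ carries a left tile. Then the tiles of $X_0,X_1,\dots$ form a recurrent row.
\end{lemma}
\begin{proof}
The tiles form a row $r$. Any walk from $X_0$ can be transferred to $X_1$, from there to $X_2$, and so on. By (T1), the tiles at a fixed position of these walks form a row. So the walk determines a sequence of rows starting with $r$, whose first tiles are the tiles along the walk. By $\f{tile}$ and (T2), a step $\uparrow$ leads from a row $s$ to $s^+$, and a step $\downarrow$ leads from $s$ to a row $s'$ with $s'^+=s$.

\medskip\noindent\emph{Claim.} From every waiting node in $\mathcal X$ there is a walk through waiting nodes to a due node.

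\medskip\noindent\emph{Proof of claim.} If the node is not itself due, it contains a world satisfying $\eta$. So a path in $M|\omega$ leads from it to a due node. A $b$-step of this path stays in one node. An $a$-step between different colours is a step $\uparrow$ or $\downarrow$. An $a$-step between equal colours can be replaced by ${\uparrow}{\downarrow}$ or ${\downarrow}{\uparrow}$ through a waiting node, by the last two conjuncts of $\omega$. This proves the claim.

\medskip
Call a row $s$ \emph{silent} if none of $s,s^+,s^{++},\dots$ begins with a signalling tile. Suppose that $r$ is not recurrent. Walk upwards from $X_0$ until the row is silent. The node reached is waiting. Continue with the walk from the claim. A step $\uparrow$ preserves silence. So does a step $\downarrow$ to a waiting node, since the new row does not signal and its successor is silent. Now take one more step $\uparrow$, from the due node to a signalling tile. The last row is silent and begins with a signalling tile, which is a contradiction.
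\end{proof}

\subsection{Testing for bisimilarity}

For the rest of Section~\ref{sec:unstable}, up to Theorem~\ref{thm:main}, let $O$ be unstable. Fix a scene $S$ with alike elements $y$ and $z$ such that exactly one of $S$ and the merged scene $S'$ lies in $O$. We may assume $s_*\neq z$. Take atoms $o_s\in Q$ for $s\in S$, called \emph{names}, and put $\psi_i:=\bigvee_{s\in P_i}o_s$.

We shall make two relabelled copies of a model and attach one to $y$ and the other to $z$. The parameters are formulas $\theta,\beta_0,\beta_1$, a set $\Delta\subseteq Q$ without names, and formulas $v_0(d),v_1(d)$ for each $d\in\Delta$. They determine the following event model $E$.
\begin{itemize}
\item The events are the elements of $S$ and two further events $0$ and $1$.
\item The $a$-classes are $S$, with its order, and $\{0\}$ and $\{1\}$. The $b$-classes are the flat classes $\{y,0\}$ and $\{z,1\}$, and singletons.
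\item The precondition is $\theta$ for $0$ and $1$, it is $\theta\wedge\beta_1$ for $z$, and it is $\theta\wedge\beta_0$ for the other events.
\item Event $i\in\{0,1\}$ assigns $v_i(d)$ to each $d\in\Delta$. Event $s\in S\setminus\{z\}$ makes $o_s$ true, and event $z$ makes $o_y$ true. Every event makes all remaining atoms of $Q$ false.
\end{itemize}
Let $E^\sharp$ be the same except that $z$ makes $o_z$ true instead of $o_y$. Put
\[
\val(E):=\dia{E,s_*}O_a(\psi_1,\dots,\psi_n),
\]
and likewise for $E^\sharp$. A \emph{matching} on a component $G$ of $M|\theta$ is a relation $Z\subseteq G\times G$ with domain $G$ such that, whenever $uZu'$,
\begin{itemize}
\item[(M1)] $M,u\models v_0(d)$ iff $M,u'\models v_1(d)$, for all $d\in\Delta$;
\item[(M2)] for every $x\in G$ with $u\sim_cx$ there is $x'$ with $u'\sim_cx'$ and $xZx'$.
\end{itemize}
In the next lemma all parameters are evaluated in $M$.

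\begin{lemma}\label{lem:test}
Let $M,w\models\theta\wedge\beta_0$, and let $G$ be the component of $w$ in $M|\theta$.
\begin{enumerate}
\item[(a)] If $(u,y)\approx(u',z)$ in $M\otimes E$ for some $u,u'\in G$, then $G$ has a matching.
\item[(b)] If $M,w\models\val(E)\oplus\val(E^\sharp)$, then $G$ has a matching.
\end{enumerate}
Suppose further that all classes of $G$ are flat, that all atoms outside $Q$ are false on $G$, and that $[w]_a\cap G$ contains exactly one $\beta_0$-world and exactly one $\beta_1$-world $w'$.
\begin{enumerate}
\item[(c)] At $w$, the scene evaluated by $\val(E^\sharp)$ is $S$. The scene evaluated by $\val(E)$ is $S'$ if $(w,y)\approx(w',z)$, and $S$ otherwise.
\item[(d)] Let $g$ be an automorphism of $(G,\sim_a,\sim_b)$ such that all pairs $(u,g(u))$ satisfy (M1). Let $u\mapsto u^*$ be a bijection from the $\beta_0$-worlds of $G$ to the $\beta_1$-worlds of $G$ with $u\sim_au^*\sim_bg(u)$. Then $(w,y)\approx(w',z)$.
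\end{enumerate}
\end{lemma}
\begin{proof}
Let $N$ and $N^\sharp$ be the parts of $M\otimes E$ and $M\otimes E^\sharp$ over $G$. They are unions of components, and they differ only in the name given to the worlds $(u,z)$.

(a) Put $xZx'$ iff $(x,0)\approx(x',1)$ in $N$. The nameless world $(u,0)$ is $b$-related to $(u,y)$, so it is bisimilar to a nameless world that is $b$-related to $(u',z)$. That world has event $1$, so $Z$ is non-empty. The postconditions give (M1). Every nameless neighbour of a world with event $1$ has event $1$, and this gives (M2). As $G$ is connected, (M2) implies that the domain of $Z$ is $G$.

(b) Suppose that the hypothesis of (a) fails. Then bisimilar worlds of $N$ have the same valuation in $N^\sharp$, so bisimilarity in $N$ is a congruence on $N^\sharp$. Bisimilarity in $N^\sharp$ is in any case a congruence on $N$. By Lemma~\ref{lem:cong} the two relations coincide. Since $y$ and $z$ are alike, each $\psi_i$ has the same truth set in both models. So $\val(E)$ and $\val(E^\sharp)$ evaluate the same scene and agree at $w$.

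(c) The $a$-class of $(w,s_*)$ has one world for each $s\in S$, and it is ordered like $S$. Its worlds have distinct names, except for $(w,y)$ and $(w',z)$ in $N$.

(d) Exchange $(u,0)$ with $(g(u),1)$, exchange $(u,y)$ with $(u^*,z)$, and fix all other worlds of $N$. This preserves the valuation. Each $a$-class of named worlds is mapped onto itself, because $u\sim_au^*$. The $b$-class over a $b$-class $X$ of $G$ with events $\{y,0\}$ is exchanged with the one over $g(X)$ with events $\{z,1\}$, because $u^*\sim_bg(u)$. The $a$-classes with event $0$ are exchanged with those with event $1$. All exchanged classes are flat, and the remaining classes are fixed. So we have a mirror, and $w^*=w'$.
\end{proof}

\subsection{Satisfiability}

\begin{proposition}\label{prop:hard}
If $O$ is unstable, then satisfiability for $L^{O\otimes}$ is $\Sigma^1_1$-hard, and some satisfiable formula has no finite model.
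\end{proposition}
\begin{proof}
Fix a tile system. We use the test twice, first to obtain a probe. Let $E_\phi$ have the parameters $\theta=\omega$, $\beta_0=\beta_1=\up$, $\Delta=\{d\}$, $v_0(d)=\phi$ and $v_1(d)=\bot$. Put
\[
\eta:=\val(E_{\f{due}})\oplus\val(E_\bot).
\]
If $w$ falsifies $\omega$, both sides are false. If the component of $w$ in $M|\omega$ meets no due node, the two products coincide over it. Hence $\eta$ is a probe.

Now take new atoms $\f{rt}$, $\f{lt}$ and $\f{ok}$. Let $E$ have the parameters $\theta=\top$, $\beta_0=\f{rt}$, $\beta_1=\f{lt}$ and $\Delta=\{\up,\dn,\f{ok}\}\cup H$, with $v_i(\up)=\up$ and $v_i(\dn)=\dn$ for both $i$, and
\begin{align*}
v_0(\f{ok})&=\gamma_\eta,& v_0(h)&=\bigvee\{\hat t\mid\east(t)=h\},\\
v_1(\f{ok})&=\top,& v_1(h)&=\bigvee\{\hat t\mid\west(t)=h\}.
\end{align*}
We show that $\Phi:=\f{init}\wedge(\val(E)\oplus\val(E^\sharp))$ is satisfiable iff there is a solution.

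\medskip\noindent($\Rightarrow$) Let $M,w\models\Phi$. By Lemma~\ref{lem:test}(b) the component $G$ of $w$ has a matching $Z$. Its domain is $G$, so (M1) for $\f{ok}$ shows that $\gamma_\eta$ holds throughout $G$. If $uZu'$, then the node of $u$ feeds the node of $u'$: walks are transferred by (M2) and by (M1) for $\up$ and $\dn$, and the labels agree by (M1) for $H$. Choose a function $g:G\to G$ contained in $Z$. By Lemma~\ref{lem:sound} the tiles at $w,g(w),g^2(w),\dots$ form a solution. If $M$ is finite, this solution is ultimately periodic.

\medskip\noindent($\Leftarrow$) Let $r$ be a solution. Assign to $(i,n)\in\mathbb Z\times\Nat$ the tile in position $i$ of the $n$th successor of $r$, or $\flat$ if $i<0$. Take one node for each $(i,n)$, with five worlds, coloured $\up$, $\dn$, $\f{rt}$, $\f{lt}$ and the assigned tile. Agent $a$ pairs the $\up$-world of $(i,n)$ with the $\dn$-world of $(i,n+1)$, and the $\f{rt}$-world of $(i,n)$ with the $\f{lt}$-world of $(i+1,n)$. The other $a$-classes are singletons, and all classes are flat. Then $\f{tile}$ holds everywhere.

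A waiting node has the form $(0,n)$. Suppose that it is not due, and let $u$ be its $\up$-world. By recurrence there is a least $m>n$ such that $(0,m)$ is due, and the nodes from $(0,n)$ to $(0,m)$ are all waiting. So the component of $u$ in $M|\omega$ meets a due node, and it has no matching for $E_{\f{due}}$. By Lemma~\ref{lem:test}(a,c), $\val(E_{\f{due}})$ evaluates $S$ at $u$. By (c) and (d), with both maps the identity, $\val(E_\bot)$ evaluates $S'$. Hence $\eta$ holds at $u$, and $\gamma_\eta$ holds everywhere.

Finally apply (c) and (d) to $E$. Take for $g$ the shift $(i,n)\mapsto(i+1,n)$, and for $u^*$ the $\f{lt}$-world paired with $u$. We find that $\Phi$ holds at the $\f{rt}$-world of $(0,0)$.

\medskip
Both assertions now follow from Lemma~\ref{lem:tiles}.
\end{proof}

\begin{proposition}\label{prop:finite}
If $O$ is unstable, then satisfiability for $L^{O\otimes}$ is undecidable on every class of models that contains the finite ones. This holds even if knowledge is the only modality allowed in pre- and postconditions.
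\end{proposition}
\begin{proof}
Let $T$ be a finite set of Wang tiles, with $U$ as vertical compatibility. Form $E$ as above, with $\f{tile}$ in place of $\gamma_\eta$, and consider $\val(E)\oplus\val(E^\sharp)$. If it is satisfiable, we again obtain nodes $X_0,X_1,\dots$ each feeding the next. Transferring upward walks gives tilings of arbitrarily large squares, so $T$ tiles the plane. If $T$ has a periodic tiling, the model above can be built on a finite torus, and it satisfies the formula. By the theorem of Gurevich and Koryakov \cite{GK}, no decidable set separates the tile sets with a periodic tiling from those with no tiling of the plane.
\end{proof}

\subsection{Plan existence}

Here the two copies are built by the plan. The simulation of a computation by a chain of indistinguishable histories is in the style of van der Meyden \cite{vdM}.

\begin{proposition}\label{prop:plan}
If $O$ is unstable, then propositional plan existence for $O$ is undecidable, even for goals with a single occurrence of a modality.
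\end{proposition}
\begin{proof}
We reduce from halting on a blank one-way tape. Use $\Gamma$ and $\delta$ as in Lemma~\ref{lem:tiles}, with $\delta(x,x',x'')=x'$ whenever $x'$ contains the halting state. For a word $\mathbf x\in\Gamma^n$ let $\mathbf x^+\in\Gamma^n$ result from applying $\delta$, with $\vdash$ to the left and a blank to the right. A head that leaves the word disappears. Call $\mathbf x$ \emph{halting} if one of $\mathbf x,\mathbf x^+,\mathbf x^{++},\dots$ contains the halting state. Then $\mathbf x$ is halting iff $\mathbf x^+$ is. Let $\mathbf s_n$ consist of the start content followed by $n-1$ blanks. The machine halts iff some $\mathbf s_n$ is halting.

\emph{The initial model.} One $a$-class is $S$, with actual world $s_*$. Its world $s$ has the name $o_s$, except that $z$ has the name $o_y$. By further atoms these worlds record a \emph{letter}, at first the start content. There is also a \emph{tape world} for each side $i\in\{0,1\}$, agent $c$ and $x\in\Gamma$. Its atoms record $i$, $c$, the \emph{window} $({\vdash},x)$, and a flag that is at first false. The tape worlds of one side form a flat $a$-class. Together with $y$ for side $0$, and with $z$ for side $1$, they form a flat $b$-class. The other $b$-classes are singletons.

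\emph{The actions.} The event model $\f{grow}$ has two kinds of events. For each agent, the events in which she makes the same observation form a flat class.
\begin{itemize}
\item The event $(c,x,x',x'')$ applies to tape worlds that record $c$ and the window $(x,x')$. It changes the window to $(x',x'')$, and raises the flag if $x'$ contains the halting state. Agent $c$ observes $x'$, and the other agent observes $\delta(x,x',x'')$.
\item For $x$ the start content or the blank, the event $x$ applies to named worlds with letter $x$. It changes the letter to the blank. Both agents observe $x$.
\end{itemize}
We may execute $\f{grow}$ at either event of the second kind. The action $\f{close}$ has one event. It applies to named worlds with a letter, and to tape worlds whose window ends in a blank. It makes $\f{done}$ true, makes $\f{halt}$ true exactly at the flagged worlds of side $0$, keeps the names, and erases all other atoms used. No action is applicable after it. The goal is $\f{done}\wedge O_a(\psi_1,\dots,\psi_n)$ if $S\in O$, and otherwise $\f{done}\wedge\neg O_a(\psi_1,\dots,\psi_n)$.

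\emph{Correctness.} A plan must consist of some number $m$ of steps $\f{grow}$, followed by $\f{close}$. Each world of $S$ then has exactly one descendant, which we denote by the same letter. The goal holds iff $y\not\approx z$.

Suppose that a path from $y$ through tape worlds reaches $\f{halt}$. Every path from $z$ through nameless worlds stays on side $1$, where $\f{halt}$ is false, so $y\not\approx z$. If there is no such path, then exchanging the two sides, and $y$ with $z$, is a mirror of the component of $s_*$, so $y\approx z$. For $m=0$ we are in the second case.

For $m\geq1$ the tape worlds of side $0$ correspond to the pairs $(c,\mathbf x)$ with $\mathbf x\in\Gamma^m$. Agent $c$ has observed $\mathbf x$, and the other agent has observed $\mathbf x^+$. Two such worlds are related for an agent iff she has observed the same word, and $y$ is $b$-related to those in which $b$ has observed $\mathbf s_m$. Along a path from $y$ through tape worlds, the observed words are therefore all halting or all non-halting. Moreover $y,(b,\mathbf s_m),(a,\mathbf s_m^+),(b,\mathbf s_m^{++}),\dots$ is such a path. So $\f{halt}$ can be reached iff $\mathbf s_m$ is halting, and a plan exists iff the machine halts.
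\end{proof}

\subsection{Combining the results}

\begin{theorem}[Dichotomy]\label{thm:main}
For every attitude $O$, on two-agent models with finite classes and with postconditions allowed, the following are equivalent.
\begin{enumerate}
\item $O$ is stable.
\item $O_a(p_1,\dots,p_n)$, for distinct atoms $p_i$, is equivalent to a formula of $L^C$.
\item Every formula of $L^{O\otimes}$ is equivalent to a formula of $L^O$.
\item $L^{O\otimes}$ has the finite model property.
\item Validity for $L^{O\otimes}$ is decidable.
\item The validities of $L^{O\otimes}$ are recursively enumerable.
\item Validity for $L^{O\otimes}$ on finite models is decidable.
\item Propositional plan existence for $O$ is decidable.
\end{enumerate}
If they fail, validity is $\Pi^1_1$-hard, and it is $\Pi^1_1$-complete when membership in $O$ is decidable.
\end{theorem}
\begin{proof}
If $O$ is stable, items 2--8 follow from Proposition~\ref{prop:stable} and the properties of $L^C$. Let $O$ be unstable. Items 4--6 fail by Proposition~\ref{prop:hard}, and then item 3 fails by Proposition~\ref{prop:static}. Items 7 and 8 fail by Propositions~\ref{prop:finite} and~\ref{prop:plan}. For item 2, regard $S$ as a model with one $a$-class and singleton $b$-classes, with $p_i$ true on $P_i$. Given $\phi\in L^C$, give each world a further private atom that does not occur in $\phi$. Replacing the private atom of $z$ by that of $y$ changes the truth value of $O_a(p_1,\dots,p_n)$ at $s_*$, but not that of $\phi$. The last sentence follows from Propositions~\ref{prop:hard} and~\ref{prop:upper}.
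\end{proof}

\section{Announcements for safe belief and degrees of belief}\label{sec:pal}

Let $L^{S!}$ have knowledge, safe belief and public announcements. Let $L^{D!\Uparrow}$ have knowledge, degrees of belief, public announcements and lexicographic upgrades. Any formula of the language may be announced. These actions can neither copy worlds nor change atoms, so the copies to be compared must now be present in the model. We treat the \emph{safe case} and the \emph{degree case} together, and keep the conventions of Section~\ref{sec:tiles}.

\subsection{Finding a bisimilar twin}

A \emph{triple} $(w',s,w)$ is an $a$-class of three worlds, ordered $w'<s<w$ in the safe case and $w'<w<s$ in the degree case.

\begin{lemma}\label{lem:twin}
Let $\pi$ and $k$ be distinct colours, and let $\alpha$ imply $\neg k$. In either language we can compute a formula $\f{tw}(\pi,k,\alpha)$ with the following properties.
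\begin{enumerate}
\item[(a)] If it holds at $w$, then $M,w\models\alpha$, and an epistemic bisimulation on $M|\alpha$ links $w$ to a world $w'$ with $M,w'\models\alpha\wedge\hat k$.
\item[(b)] Let $(w',s,w)$ be a triple of $\alpha$-worlds in which exactly $w'$ and $w$ have colour $\pi$, with $\hat k$ true at $w'$ and false at $w$. Suppose that a mirror of $M|\alpha$ exchanges $w$ and $w'$, and that each class not mapped onto itself has at most one $\pi$-world. Then the formula holds at $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the safe case take
\[
K_a(\neg\pi\to\alpha)\wedge K_a(\Box_a\pi\to\hat k)\wedge\dia{!\alpha}\Box_a\pi.
\]
For (a), let $w'$ be most plausible among the worlds of $[w]_a$ that are bisimilar to $w$ in $M|\alpha$. A world $v\leq_aw'$ without colour $\pi$ would survive the announcement and refute the last conjunct. So all such $v$ have colour $\pi$. Hence $M,w'\models\Box_a\pi$, and so $M,w'\models\hat k$. For (b), the three worlds have distinct types in $M$, so $\Box_a\pi$ holds only at $w'$. In $M|\alpha$ we have $w\approx w'$, so there it holds at $w$.

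In the degree case take
\[
\pi\wedge\alpha\wedge\Kh_a(\pi\wedge\alpha\wedge\hat k)\wedge
\dia{!(\alpha\vee k)}\dia{{\Uparrow}\pi}\dia{{\Uparrow}(\pi\wedge\hat k)}\dia{!\neg k}\neg B^1_a\pi.
\]
The four actions produce a model $M'$ with the worlds, classes and valuation of $M|\alpha$. Each class is rearranged into three blocks: first the $\pi$-worlds that satisfy $\hat k$ in $M$, then the other $\pi$-worlds, then the rest. For (a), the first block of the $a$-class of $w$ is non-empty. Suppose that the type of $w$ in $M'$ misses this block. Then it lies behind the first layer and before all types without colour $\pi$, so $B^1_a\pi$ holds, a contradiction. Hence $w$ is bisimilar in $M'$ to a world of the first block. For (b), the condition on $\pi$-worlds ensures that the mirror is also a mirror of $M'$. So the type of $s$ forms the second layer, and $B^1_a\pi$ fails.
\end{proof}

\subsection{Encoding a tile system}

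Fix a tile system, and take new colours $\f m,\sigma,\pi_0,\pi_1,k_0,k_1$. Let $\chi$ be $K_a(\dn\to\Box_a\dn)$ in the safe case and $B^1_a\dn$ in the degree case. Put
\[
\omega':=\omega\vee(\f{due}\wedge K_a\f m),\qquad
\eta:=\omega\wedge(\dia{!\omega}\chi\oplus\dia{!\omega'}\chi).
\]
A world satisfying $\omega'\wedge\neg\omega$ lies in a due node and is $a$-related to no $\omega$-world. So a component of $M|\omega$ that meets no due node is also a component of $M|\omega'$. Therefore $\eta$ is a probe.

The colours $k_0$ and $k_1$ record the parity of a column. For $j\in\{0,1\}$, the following announcement $\alpha_j$ leaves visible the east labels at parity $j$ and the west labels at parity $1-j$:
\begin{align*}
\alpha_j&:=\up\vee\dn\vee\sigma\vee\pi_j\vee\bigvee_{t\in T}\Big(\hat t\wedge\big((\hat k_j\wedge\east(t))\vee(\hat k_{1-j}\wedge\west(t))\big)\Big),\\
\Psi&:=\bigwedge_{j=0,1}\Big(\hat k_j\to\big(\gamma_\eta\wedge\neg\hat k_{1-j}\wedge\Up\hat k_j\wedge\Dn\hat k_j\wedge\bigwedge_{h\in H}\hat h\wedge\Kh_b\,\f{tw}(\pi_j,k_{1-j},\alpha_j)\big)\Big).
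\end{align*}
Call a model \emph{good} if $\Psi$ holds everywhere in it and $\f{init}\wedge\hat k_0$ holds somewhere.

\begin{lemma}\label{lem:good}
There is a good model iff the tile system has a solution. A finite good model yields an ultimately periodic solution.
\end{lemma}
\begin{proof}
($\Rightarrow$) Let $N$ be good, and let $\mathcal X$ consist of the nodes that carry $k_0$ or $k_1$. They satisfy $\gamma_\eta$, each has just one parity, and walks preserve it. Let $X\in\mathcal X$ have parity $j$. By Lemma~\ref{lem:twin}(a), an epistemic bisimulation on $N|\alpha_j$ links a world of $X$ to a world of a node $X'$ of parity $1-j$. All worlds of colour $\up$ or $\dn$ survive $\alpha_j$. So every walk from $X$ has a counterpart from $X'$ in which corresponding nodes $Y$ and $Y'$ contain linked worlds. Let $t$ and $t'$ be their tiles. A world of colour $\east(t)$ survives in $Y$, and hence one survives in $Y'$. The only colour from $H$ that survives in $Y'$ is $\west(t')$. Thus $X$ feeds $X'$. Fix such an $X'$ for each $X$, iterate from a node satisfying $\f{init}\wedge\hat k_0$, and apply Lemma~\ref{lem:sound}. If $N$ is finite, the resulting solution is ultimately periodic.

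\medskip\noindent($\Leftarrow$) Let $r$ be a solution. Take flat nodes $(i,n,\epsilon)\in\Nat\times\Nat\times\{0,1\}$. The tile of $(i,n,\epsilon)$ is the one in position $i$ of the $n$th successor of $r$. Give this node one world for each of the following colours: its tile, $\up$, $k_{i\bmod2}$, every $h\in H$, and, if $\epsilon=1$, also $\f m$. For each $(i,n,\epsilon)$, with $j=i\bmod2$, create two triples $(w',s,w)$.
\begin{itemize}
\item In the vertical triple, $w'$ is a new $\dn$-world in $(i,n+1,\epsilon)$, $s$ is the $\up$-world of $(i,n,\epsilon)$, and $w$ is a new $\dn$-world in $(i,n+1,1-\epsilon)$.
\item In the horizontal triple, $w'$ is a new $\pi_j$-world in $(i+1,n,\epsilon)$, $s$ is a new $\sigma$-world that forms a node by itself, and $w$ is a new $\pi_j$-world in $(i,n,\epsilon)$.
\end{itemize}
All other $a$-classes are singletons. Call this model $N$. Only the conjuncts of $\Psi$ that involve $\f{tw}$ and $\eta$ need an argument.

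In $N|\alpha_j$, exchange $(i,n,\epsilon)$ with $(i+1,n,\epsilon)$ for all $i$ of parity $j$. Match their worlds by their places in the vertical triples, match their two $\pi_j$-worlds, and match their two surviving $H$-worlds, which have the same colour. Fix the $\sigma$-worlds and, if $j=1$, column $0$. This is a mirror that meets the condition of Lemma~\ref{lem:twin}(b), which gives the conjuncts with $\f{tw}$.

Now let $(0,n,\epsilon)$ be waiting and not due, and let $u$ be its $\up$-world. Let $[n_0,n_1]$ be the maximal interval of waiting levels that contains $n$. It is finite by recurrence, its only due level is $n_1$, and $n<n_1$. In column $0$, the $\up$-worlds of levels $n_0,\dots,n_1-1$ and the $\dn$-worlds of levels $n_0+1,\dots,n_1$ form a union of components of $N|\omega$. On it, having the same colour and level is a congruence. So the two $\dn$-worlds of $[u]_a$ are bisimilar in $N|\omega$.

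In $N|\omega'$ this part gains only the $\f m$-world of $(0,n_1,1)$. Define $\xi_{n_1}:=\hat{\f m}$ and $\xi_l:=\Kh_b(\up\wedge B_a^\top\xi_{l+1})$. The most plausible world of a vertical triple has the same $\epsilon$ as its $\up$-world. By downward induction, for $n<l\leq n_1$ the formula $\xi_l$ holds in $N|\omega'$ at $(0,l,1)$ and fails at $(0,l,0)$. So the two $\dn$-worlds of $[u]_a$ are not bisimilar in $N|\omega'$. In both the safe case and the degree case, $\chi$ therefore has different values at $u$ in the two submodels. Hence $\eta$ holds at $u$.
\end{proof}

\subsection{Enforcing a formula everywhere}

It remains to express by a formula at one world that $\Psi$ holds everywhere. We compare two parts of a model after an announcement. In one part every surviving node has a flag. In the other, a flag survives only where $\Psi$ holds. Take new colours $\pi$, $k$ and $\f f$, and put
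\begin{align*}
\f{old}&:=\neg(\pi\vee k\vee\f f),\\
\rho&:=\hat{\f f}\wedge K_b\big(\f{old}\to K_a(\f{old}\to\hat k)\big),\\
\lambda&:=K_b\big(\f{old}\to(\dia{!\f{old}}\Psi\wedge K_a(\f{old}\to\neg\hat k))\big),\\
\alpha&:=\neg k\wedge(\hat k\to\rho)\wedge\big((\f f\wedge\neg\hat k)\to\lambda\big),\\
\Phi&:=\neg\hat k\wedge\Kh_b\dia{!\f{old}}(\f{init}\wedge\hat k_0)\wedge\f{tw}(\pi,k,\alpha).
\end{align*}

\begin{lemma}\label{lem:global}
Every model in which $\Phi$ is satisfied has a good submodel. If the tile system has a solution, then $\Phi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $M,w\models\Phi$, and let $Z$ be the epistemic bisimulation on $M|\alpha$ given by Lemma~\ref{lem:twin}(a). Call $u$ \emph{paired} if $M,u\models\neg\hat k$ and $uZu'$ for some $u'$ with $M,u'\models\hat k$. Then $w$ is paired.

Let $u$ be paired with $u'$. Since $u'$ survives $\alpha$, its node satisfies $\rho$. That node thus has an $\f f$-world, which survives as well. So an $\f f$-world survives in the node of $u$, and consequently $M,u\models\lambda$.

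Next let $v$ be an old world such that either $u\sim_bv$, or $u$ is old and $u\sim_av$. Then $v$ satisfies $\neg\hat k$, in the second case by $\lambda$. So $v$ survives, and $vZv'$ for a corresponding neighbour $v'$ of $u'$. Linked worlds agree on $\f{old}$. Hence $v'$ satisfies $\hat k$, in the second case by $\rho$. So $v$ is paired.

Take $v_0\sim_bw$ satisfying $\dia{!\f{old}}(\f{init}\wedge\hat k_0)$. By induction along paths, every world in the component of $v_0$ in $M|\f{old}$ is paired, and so satisfies $\lambda$ in $M$. This component is therefore good.

For the second claim take two copies of the model $N$ built in Lemma~\ref{lem:good}. Add an $\f f$-world to every node of both copies, and a $k$-world to every node of the second. Each added world is alone in its $a$-class. Add also a triple $(w',s,w)$, where $w$ and $w'$ are $\pi$-worlds in the node $(0,0,0)$ of the first and second copy respectively, and $s$ is a $\sigma$-world that forms a node by itself. Keep all nodes flat. Announcing $\f{old}$ leaves the two copies of $N$ and the isolated world $s$. So $\lambda$ holds on the first copy, $\rho$ holds on the second, and $\alpha$ deletes exactly the $k$-worlds. After this deletion, exchanging the copies and fixing $s$ is a mirror as required in Lemma~\ref{lem:twin}(b). Hence $\Phi$ holds at $w$.
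\end{proof}

\begin{theorem}[Announcements]\label{thm:pal}
On two-agent models with finite classes, validity for $L^{S!}$ and for $L^{D!\Uparrow}$ is $\Pi^1_1$-complete. The lower bounds use no belief modality other than $\Box_a$ and $B^1_a$ respectively. Both logics lack the finite model property and are strictly more expressive than their static fragments.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:good} and~\ref{lem:global}, $\Phi$ is satisfiable iff the tile system has a solution, and a finite model of $\Phi$ yields an ultimately periodic solution. Now apply Lemma~\ref{lem:tiles} and Propositions~\ref{prop:upper} and~\ref{prop:static}.
\end{proof}

\section{Comparison and applications}\label{sec:comparison}

\paragraph*{Bisimulation}
There are two ways to reconcile safe belief with bisimulation. Demey \cite{Demey} keeps the semantics of Baltag and Smets \cite{BS08}, whose dynamic logic has reduction axioms and is decidable, and uses a bisimulation finer than $\approx$. Andersen et al.\ \cite{ABDJ} keep the bisimulation of conditional belief and adapt the semantics. Baltag and Cin\`a \cite{BC} later developed bisimulation for conditional modalities in general. Our results show what the second choice costs, and that no other attitude avoids the cost. An attitude cannot be invariant under $\approx$, exceed conditional belief, and have a recursively axiomatisable logic of action-priority update with postconditions. This is a maximality statement in the spirit of van Benthem's modal Lindstr\"om theorem \cite{vBL}. That theorem concerns abstract extensions of modal logic and assumes compactness and relativisation. Ours concerns extensions by attitudes and assumes recursive axiomatisability.

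\paragraph*{Undecidability}
Miller and Moss \cite{MM} proved $\Sigma^1_1$-completeness of satisfiability with iterated announcements. Quantification over announcements gives undecidability \cite{AvDF}, and together with common knowledge it gives $\Sigma^1_1$-hardness \cite{GKu}. From the latter two works we borrow the representation of a grid cell by an epistemic class with a world for each side, and the idea that a grid need only be enforced up to indistinguishability by formulas. In our languages the only unbounded ingredient is the identification of bisimilar worlds. Lemmas~\ref{lem:test} and~\ref{lem:global} extract global constraints from it, and the probes extract eventualities.

Two questions remain. We do not know whether Theorem~\ref{thm:main} holds for all attitudes without postconditions. We also do not know the complexity of degrees of belief with public announcements alone, since Lemma~\ref{lem:twin} uses upgrades in that case.

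\paragraph*{Planning}
For goals about knowledge, plan existence with propositional actions is decidable \cite{YWL,AMP}. Known undecidability results for such goals use modal conditions in the actions; see \cite{BCPS}, and the recent result of Achilleos \cite{Ach} for preconditions of modal depth one. The propositional fragment is the example of decidable multi-agent planning to which \cite{ABDJ} points. Theorem~\ref{thm:main} determines exactly which attitudes can be added to its goal language. Conditional belief can be added. With the semantics of \cite{ABDJ}, one occurrence of safe belief, or of any positive degree of belief, already makes the two-agent problem undecidable.

\begin{thebibliography}{99}\small
\bibitem{Ach} A.~Achilleos. An undecidability proof for the plan existence problem. arXiv:2604.22736, 2026.
\bibitem{AvDF} T.~{\AA}gotnes, H.~van Ditmarsch and T.~French. The undecidability of quantified announcements. \emph{Studia Logica} 104(4):597--640, 2016.
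\bibitem{ABDJ} M.~B. Andersen, T.~Bolander, H.~van Ditmarsch and M.~H. Jensen. Bisimulation and expressivity for conditional belief, degrees of belief, and safe belief. arXiv:1506.07990, 2015.
\bibitem{ABJ15} M.~B. Andersen, T.~Bolander and M.~H. Jensen. Don't plan for the unexpected: Planning based on plausibility models. \emph{Logique et Analyse} 58, 2015.
\bibitem{AMP} G.~Aucher, B.~Maubert and S.~Pinchinat. Automata techniques for epistemic protocol synthesis. In \emph{Proceedings of Strategic Reasoning}, 2014.
\bibitem{BC} A.~Baltag and G.~Cin\`a. Bisimulation for conditional modalities. \emph{Studia Logica} 106(1):1--33, 2018.
\bibitem{BS08} A.~Baltag and S.~Smets. A qualitative theory of dynamic interactive belief revision. In \emph{Logic and the Foundations of Game and Decision Theory (LOFT 7)}, Texts in Logic and Games 3. Amsterdam University Press, 2008.
\bibitem{vB07} J.~van Benthem. Dynamic logic for belief revision. \emph{Journal of Applied Non-Classical Logics} 17(2):129--155, 2007.
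\bibitem{vBL} J.~van Benthem. A new modal Lindstr\"om theorem. \emph{Logica Universalis} 1:125--138, 2007.
\bibitem{BCPS} T.~Bolander, T.~Charrier, S.~Pinchinat and F.~Schwarzentruber. DEL-based epistemic planning: Decidability and complexity. \emph{Artificial Intelligence} 287:103304, 2020.
\bibitem{Demey} L.~Demey. Some remarks on the model theory of epistemic plausibility models. \emph{Journal of Applied Non-Classical Logics} 21:375--395, 2011.
\bibitem{GKu} R.~Galimullin and L.~B. Kuijer. Satisfiability of arbitrary public announcement logic with common knowledge is $\Sigma^1_1$-hard. arXiv:2307.05060, 2023.
\bibitem{GK} Yu.~Gurevich and I.~Koryakov. Remarks on Berger's paper on the domino problem. \emph{Siberian Mathematical Journal} 13:319--321, 1972.
\bibitem{Harel} D.~Harel. Recurring dominoes: Making the highly undecidable highly understandable. \emph{Annals of Discrete Mathematics} 24:51--72, 1985.
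\bibitem{vdM} R.~van der Meyden. Common knowledge and update in finite environments. \emph{Information and Computation} 140(2):115--157, 1998.
\bibitem{MM} J.~S. Miller and L.~S. Moss. The undecidability of iterated modal relativization. \emph{Studia Logica} 79(3):373--407, 2005.
\bibitem{YWL} Q.~Yu, X.~Wen and Y.~Liu. Multi-agent epistemic explanatory diagnosis via reasoning about actions. In \emph{Proceedings of IJCAI}, 2013.
\end{thebibliography}

\end{document}
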